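\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\EE}{\mathbb E}
\newcommand{\Rh}{\widehat R}
\newcommand{\Sh}{\widehat S}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\title{\Large\bfseries Uniqueness for stochastic Riccati equations with jumps:\\ A gap theorem, and its sharp constant for sliceable gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
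\maketitle

\noindent{\bf Abstract:}
We consider the stochastic Riccati equation with jumps (SRE-J) of an indefinite linear-quadratic problem with bounded random coefficients, one Brownian motion, Poisson jumps of finite activity, and a uniformly convex cost. Ding, Wen, Xiong, and Zhang constructed its maximal strongly regular solution $P$ and asked whether there are others. We show that there can be, even for constant coefficients under the standard condition, and that they are separated from $P$ by a gap in the effective control weight $\Rh$. For every such problem there is $\mu_*>0$ such that a strongly regular solution $P'$ with $\Rh\le(1+\mu_*)\Rh'$ equals $P$. If the optimal feedback gain is sliceable, for instance bounded, we find the best constant. In state dimension $n\ge2$, the inequality $D^\top(P-P')D\le\mu_n\Rh'$ forces $P'=P$, where $D$ is the control coefficient of the Brownian term and $\mu_n>0$ solves $(n-1)\mu_n(1+2\mu_n)=1$. This fails for every larger constant. For $n=1$ and a sliceable gain, uniqueness is unconditional. Without sliceability, no constant depending only on the dimension works, already for $n=1$.

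\section{Introduction}

\subsection{Problem formulation}

Let $W$ be a one-dimensional Brownian motion and $N$ an independent Poisson random measure with mark space $Z$ and compensator $\lambda(\mathrm dz)\dd s$, where $\lambda(Z)<\infty$. We write $\widetilde N$ for the compensated measure, $T_1<T_2<\cdots$ for the jump times, and $T_0=0$. The filtration $\mathbb F$ is the augmentation of the one generated by $W$ and $N$.

For a stopping time $\tau\le T$, let $\mathcal U[\tau,T]$ consist of the predictable $\mathbb R^m$-valued processes with $\|u\|^2:=\EE\int_\tau^T|u|^2\dd s<\infty$. Given such a control and $\xi\in L^2_{\mathcal F_\tau}(\Omega;\mathbb R^n)$, the state solves
\begin{equation}\label{state}
\dd X=(AX_-+Bu)\dd s+(CX_-+Du)\dd W+\int_Z(EX_-+Fu)\,\widetilde N(\mathrm ds,\mathrm dz),\qquad X(\tau)=\xi .
\end{equation}

\textbf{Problem (SLQ-J):} With $\ell(s,x,u):=\langle Qx,x\rangle+2\langle Sx,u\rangle+\langle Ru,u\rangle$, minimize over $\mathcal U[\tau,T]$ the cost
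\[
J(\tau,\xi;u)=\EE\Big[\langle GX(T),X(T)\rangle+\int_\tau^T\ell(s,X,u)\dd s\Big].
\]

All data are bounded and may be random, and no sign is imposed on $G$, $Q$, or $R$. For a triple $(P,\Lambda,\zeta)$ of processes with values in the symmetric matrices $\mathbb S^n$, define the linear expressions
\begin{align*}
\mathcal L(P,\Lambda,\zeta)&=A^\top P_-+P_-A+C^\top P_-C+C^\top\Lambda+\Lambda C+\int_Z\big[\zeta E+E^\top\zeta+E^\top(P_-+\zeta)E\big]\lambda(\mathrm dz),\\
\mathcal S(P,\Lambda,\zeta)&=B^\top P_-+D^\top(\Lambda+P_-C)+\int_ZF^\top\big[\zeta+(P_-+\zeta)E\big]\lambda(\mathrm dz),\\
\mathcal R(P,\zeta)&=D^\top P_-D+\int_ZF^\top(P_-+\zeta)F\,\lambda(\mathrm dz).
\end{align*}
Put $\Sh=S+\mathcal S(P,\Lambda,\zeta)$ and $\Rh=R+\mathcal R(P,\zeta)$. The \emph{stochastic Riccati equation with jumps} (SRE-J) is
\begin{equation}\label{SREJ}
\dd P=-\big[\mathcal L(P,\Lambda,\zeta)+Q-\Sh^\top\Rh^{-1}\Sh\big]\dd s+\Lambda\dd W+\int_Z\zeta\,\widetilde N(\mathrm ds,\mathrm dz),\qquad P(T)=G .
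\end{equation}
We call $\Rh$ the \emph{effective control weight} and $\Theta=-\Rh^{-1}\Sh$ the \emph{gain}. A solution is \emph{strongly regular} if $P$ is bounded, adapted and c\`adl\`ag, $(\Lambda,\zeta)$ is predictable and square-integrable, and $\Rh\ge\delta I_m$ for some constant $\delta>0$. Objects attached to a second solution $(P',\Lambda',\zeta')$ carry a prime. Inequalities between integrands are meant almost everywhere.

\subsection{Background and motivating examples}

The Riccati equation with random coefficients goes back to Bismut~\cite{Bismut}. Under the \emph{standard condition} ($G\ge0$, $Q\ge0$, $S=0$, $R\ge\delta I_m$), it has exactly one bounded nonnegative solution. This is due to Tang~\cite{Tang03,Tang15} for Brownian noise and to Zhang, Dong, and Meng~\cite{ZDM} with jumps. For indefinite weights, first treated by Chen, Li, and Zhou~\cite{CLZ}, the natural hypothesis is uniform convexity of the cost; see Sun, Li, and Yong~\cite{SLY} for deterministic data and Sun, Xiong, and Yong~\cite{SXY} for random data.

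Under this hypothesis, Ding, Wen, Xiong, and Zhang~\cite[Theorem~5.2]{DWXZ} proved that the value matrix $P$ is the maximal strongly regular solution of \eqref{SREJ}. They also proved that any strongly regular solution whose gain generates square-integrable controls coincides with $P$. The following question is left open in \cite[Remark~5.11]{DWXZ}.

\smallskip
\textbf{(Q1)} \emph{Can a uniformly convex problem have a strongly regular solution other than the maximal one?}
\smallskip

To answer it, take $m=n$, $\lambda(Z)=1$, $Q=S=0$, a constant $\varkappa>0$, and the state equation
\begin{equation}\label{model}
\dd X=\big(-\tfrac12X_-+\sqrt\varkappa\,u\big)\dd s+u\dd W+\int_Z\big(\sqrt\varkappa\,u-X_-\big)\widetilde N(\mathrm ds,\mathrm dz).
\end{equation}
If $\zeta$ does not depend on $z$, then $\mathcal L=-\zeta$ and $\Sh=\Lambda$. Thus \eqref{SREJ} becomes
\begin{equation}\label{modelSRE}
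\dd P=\Lambda\Rh^{-1}\Lambda\dd s+\Lambda\dd W+\zeta\,N(\mathrm ds,Z),\qquad
\Rh=R+P_-+\varkappa(P_-+\zeta),\qquad P(T)=G .
\end{equation}

\begin{exam}[Two solutions with nearly equal effective weights]\label{ex:scalar}
Let $n=1$, $\varkappa=4$, and $R=4\cosh\theta$ with $0\le\theta<\log2$. On $\{T_j<T\}$, set
\[
U_j(s)=\EE\big[\operatorname{sgn}\big(W(T)-W(T_j)\big)\,\big|\,\mathcal F_s\big]=\int_{T_j}^s\upsilon_j\dd W,\qquad s\in[T_j,T].
\]
Let $(U,\upsilon)=(U_j,\upsilon_j)$ between $T_j$ and $T_{j+1}$, with $U$ right-continuous, and take $G=U(T)\in\{-1,1\}$. For $\rho>1$, define
\[
P_\rho=\frac{\rho^2-1}{\rho-U}-\rho .
\]
Then $P_\rho(T)=G$, and $P_\rho=-1/\rho$ at time $0$ and at every jump time. Between jumps, $(\rho+P_\rho)^{-1}$ is affine in $U$ and so has no drift. It\^o's formula therefore gives $\dd P_\rho=\Lambda^2(\rho+P_\rho)^{-1}\dd s+\Lambda\dd W$ there. The process $\Lambda$ is square-integrable, because it is a bounded multiple of $\upsilon$ and $\EE\int_0^T\upsilon^2\dd s\le1+T$. With $\zeta=-1/\rho-(P_\rho)_-$, we obtain a strongly regular solution of \eqref{modelSRE} whenever $R-4/\rho=\rho$, that is, for
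\[
\rho_\pm=2e^{\pm\theta}.
\]

For $\theta=0$, completion of squares (see \eqref{square}) gives $J(0,0;u)\ge0$. Hence for $\theta>0$ we have $J(0,0;u)\ge4(\cosh\theta-1)\|u\|^2$. The cost is then uniformly convex, and $P_{\rho_+}\ne P_{\rho_-}$.

The maximal solution is $P_{\rho_+}$. Indeed, the gain of $P_\rho$ is $-\upsilon/(\rho-U_-)$. Between jumps, the closed-loop state is a multiple of $e^{s/2}(\rho-U(s))$, and at a jump it moves to $2u$. After a jump at $T_j$, the control is
\[
u(s)=-\rho^{-1}X(T_j)\,e^{(s-T_j)/2}\,\upsilon_j(s)
\]
until the next jump, and the probability of no further jump by time $s$ is $e^{-(s-T_j)}$. The expected control energy on this interval is thus $\rho^{-2}\EE[X(T_j)^2;\,T_j<T]$. This is $4/\rho^2$ times the expected energy on the preceding interval. On the first interval the energy is at most $\EE|\xi|^2/(\rho-1)^2$. Since $\rho_+>2$, the total is finite, and the criterion of \cite{DWXZ} identifies $P_{\rho_+}$ as the maximal solution.

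The two effective weights are $(\rho_\pm^2-1)/(\rho_\pm-U_-)$. Their ratio tends to $1$ uniformly as $\theta\downarrow0$.
\end{exam}

The terminal weight in Example~\ref{ex:scalar} is irregular and the optimal gain is unbounded. For $n\ge2$, neither feature is needed.

\begin{exam}[Constant coefficients]\label{ex:constant}
Let $n\ge2$ in \eqref{model}, let $G=0$, and let $R$ be a constant positive definite matrix. The optimal control is zero, and $P=0$, $\Theta=0$. Nevertheless, for suitable $R$ and $\varkappa$, equation \eqref{modelSRE} has a continuum of strongly regular solutions; see Theorem~\ref{thm:sharp}. The jumps matter here. For the state equation $\dd X=u\dd W$ with the same cost, $(R+P')^{-1}$ is a bounded martingale for every strongly regular solution, so $P'=0$.
\end{exam}

Some restriction is therefore needed to single out $P$. The one in \cite{DWXZ} requires a moment estimate for a closed-loop equation with unbounded coefficients. This leads to a second question.

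\smallskip
\textbf{(Q2)} \emph{Can the maximal solution be recognized by a pointwise inequality for the effective control weight, and what is the best such inequality?}
\smallskip

Maximality gives $\Rh'\le\Rh$. A reverse inequality $\Rh\le(1+\mu)\Rh'$ controls $P-P'$ only in the directions in which the control acts on the noise. These directions may form a small subspace that moves arbitrarily fast. The inequality gives no direct bound on $|P-P'|$, so a perturbation argument alone cannot answer (Q2).

\subsection{Main results}

For $n\ge2$, let $\mu_n$ be the positive root of
\begin{equation}\label{mun}
(n-1)\,\mu_n(1+2\mu_n)=1,\qquad\text{that is,}\qquad \mu_n=\frac14\bigg(\sqrt{\frac{n+7}{n-1}}-1\bigg).
\end{equation}
The following results hold for bounded data and a uniformly convex cost, which are the hypotheses of \cite[Theorem~5.2]{DWXZ}.

\begin{enumerate}[label=(\roman*)]
\item \emph{There is always a gap.} There is $\mu_*>0$, depending only on the dimensions, $T$, $\lambda(Z)$, the bounds of the data and the convexity constant, such that $P$ is the only strongly regular solution with $\Rh\le(1+\mu_*)\Rh'$. Neither admissibility of $\Theta'$ nor smallness of $P-P'$ is assumed. See Theorem~\ref{thm:main}(i).

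\item \emph{For a sliceable gain, the gap depends only on $n$.} Suppose that $\Theta$ is sliceable (Definition~\ref{def:slice}). This holds if $\Theta$ is bounded, and in particular if the data are deterministic. For $n=1$ the strongly regular solution is then unique. For $n\ge2$, the inequality
\[
D^\top(P-P')D\le\mu_n\Rh'
\]
implies $P'=P$. See Theorem~\ref{thm:main}(ii).

\item \emph{These statements are sharp.} For each $n\ge2$, the constant $\mu_n$ cannot be increased, even for constant coefficients under the standard condition; see Theorem~\ref{thm:sharp}. By Example~\ref{ex:scalar}, sliceability cannot be omitted in (ii), and $\mu_*$ in (i) cannot depend on the dimensions alone.
\end{enumerate}

The proofs of (i) and (ii) apply It\^o's formula to a power of the trace of $P-P'$ divided by a power of its determinant, both slightly shifted. A matrix inequality identifies $\mu_n$ as the limit of this method, and an explicit process shows that the limit is real.

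\subsection{Recent related work}

The closest results are \cite{DWXZ} and the work of Ma, Liu, and Meng~\cite{MLM} on recursive costs. Both prove uniqueness among solutions with an admissible feedback. We use the existence, maximality and admissibility statements of \cite{DWXZ} as recalled in Theorem~\ref{thm:known}. Du~\cite{Du} studies indefinite equations through subsolutions. The uniqueness assertion of \cite{SXY} is discussed in Remark~\ref{rem:SXY}.

Several tools are borrowed. Test functions adapted to a quadratic drift are used by Kendall~\cite{Kendall} for manifold-valued martingales and by Xing and \v Zitkovi\'c~\cite{XZ} for quadratic backward systems. Sliceability comes from \'Emery~\cite{Emery} and Schachermayer~\cite{Sch}. Jackson and \v Zitkovi\'c~\cite{JZ} apply it to backward systems, and derive nonuniqueness for a linear system from a rotating example of \'Emery. The passage to the reciprocal in Example~\ref{ex:scalar} is a known device; see Qian and Zhou~\cite{QZ}.

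\subsection{Organization}

Section~\ref{sec:prelim} states the assumptions and recalls the known theory. Section~\ref{sec:diff} studies the difference of two solutions. The uniqueness theorem is proved in Section~\ref{sec:main} and its sharpness in Section~\ref{sec:sharp}. Section~\ref{sec:concl} lists what remains open.

\section{Notation and Preliminaries}\label{sec:prelim}

For matrices, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ denote the Frobenius norm and inner product, and $\|\cdot\|$ denotes the operator norm. We write $\EE_\tau=\EE[\,\cdot\,|\mathcal F_\tau]$. Our assumptions are the following.

\begin{enumerate}[label=\bfseries(H\arabic*)]
\item\label{H1} $A,B,C,D$ are bounded predictable processes, and $E,F$ are bounded predictable functions of $(s,\omega,z)$.
\item\label{H2} $Q,S,R$ are bounded and predictable, $G$ is bounded and $\mathcal F_T$-measurable, and $Q,R,G$ are symmetric.
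\item\label{H3} There is $\varepsilon>0$ such that $J(0,0;u)\ge\varepsilon\|u\|^2$ for all $u\in\mathcal U[0,T]$.
\end{enumerate}

A constant is \emph{structural} if it depends only on $n$, $m$, $T$, $\lambda(Z)$, $\varepsilon$, and the bounds in \ref{H1}--\ref{H2}. The letter $K$ denotes a structural constant. The letter $K'$ denotes a constant that may also depend on the second solution and on parameters already fixed. Both may change from line to line.

Extending controls by zero carries \ref{H3} over to every initial stopping time. The usual estimate for \eqref{state} and Young's inequality then give
\begin{equation}\label{basic}
\EE\sup_{\tau\le s\le T}|X(s)|^2\le K\big(\EE|\xi|^2+\|u\|^2\big),\qquad
J(\tau,\xi;u)\ge\frac\varepsilon2\|u\|^2-K\EE|\xi|^2 .
\end{equation}

\begin{thm}[{\cite[Theorem~5.2]{DWXZ}}]\label{thm:known}
Under \ref{H1}--\ref{H3}, equation \eqref{SREJ} has a strongly regular solution $(P,\Lambda,\zeta)$ with $\Rh\ge\varepsilon I_m$ and the following properties.
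\begin{enumerate}[label=(\roman*)]
\item For every stopping time $\tau$ and every $\xi\in L^2_{\mathcal F_\tau}(\Omega;\mathbb R^n)$, the functional $J(\tau,\xi;\cdot)$ has a unique minimizer, and its minimum is $\EE\langle P(\tau)\xi,\xi\rangle$.
\item Every strongly regular solution satisfies $P'\le P$. It coincides with $(P,\Lambda,\zeta)$ if the feedback $u=\Theta'X_-$ produces a control in $\mathcal U[t,T]$ from every initial pair $(t,\xi)$.
\end{enumerate}
\end{thm}

From now on, $(P,\Lambda,\zeta)$ is this solution and $(P',\Lambda',\zeta')$ is an arbitrary strongly regular solution. By \eqref{basic} and comparison with the zero control, $|P|\le K$.

\begin{lem}\label{lem:basic}
Let \ref{H1}--\ref{H3} hold.
\begin{enumerate}[label=(\roman*)]
\item We have $|\zeta|\le K$, $|\zeta'|\le K'$, and $P'_-+\zeta'\le P_-+\zeta$. In particular, $\Rh'\le\Rh\le KI_m$.
\item For stopping times $\tau\le\theta$ and every square-integrable control on $[\tau,\theta]$,
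\begin{equation}\label{square}
\EE\Big[\langle P'(\theta)X(\theta),X(\theta)\rangle+\int_\tau^\theta\ell(s,X,u)\dd s\Big]
=\EE\langle P'(\tau)\xi,\xi\rangle+\EE\int_\tau^\theta\big|(\Rh')^{1/2}(u-\Theta'X_-)\big|^2\dd s .
\end{equation}
This identity does not require \ref{H3}.
\item There is a structural $\beta>0$ with $\EE_\tau\int_\tau^T|\Theta|^2\dd s\le\beta$ for all stopping times $\tau$.
\end{enumerate}
\end{lem}

\begin{proof}
These facts are contained in, or are small variants of, \cite[Section~5]{DWXZ}.

(i) At an atom of $N$, the matrices $P_-+\zeta$ and $P'_-+\zeta'$ are the values of $P$ and $P'$. So the asserted relations hold at all atoms. A predictable set that contains no atom, almost surely, is null for the compensator.

(ii) It\^o's formula gives \eqref{square} with $\theta$ replaced by the terms of a localizing sequence. The left side converges by dominated convergence and \eqref{basic}, and the right side by monotone convergence.

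(iii) Put $\Psi=\Sh^\top\Rh^{-1}\Sh\ge0$. By (i), $|\mathcal L(P,\Lambda,\zeta)+Q|\le K(1+|\Lambda|)$. The equations for $\tr P$ and $|P|^2$ yield
\[
\EE_\tau\int_\tau^T\tr\Psi\dd s\le K+K\EE_\tau\int_\tau^T|\Lambda|\dd s,\qquad
\EE_\tau\int_\tau^T|\Lambda|^2\dd s\le K+K\EE_\tau\int_\tau^T(\tr\Psi+|\Lambda|)\dd s .
\]
Young's inequality gives $\EE_\tau\int_\tau^T|\Lambda|^2\dd s\le K$. Finally, $|\Theta|\le K(1+|\Lambda|)$.
\end{proof}

\begin{defn}\label{def:slice}
The gain $\Theta$ is \emph{sliceable} if, for every $\eta>0$, there are finitely many stopping times $0=\tau_0\le\dots\le\tau_l=T$ such that
\[
\EE_\tau\int_\tau^{\tau_{i+1}}|\Theta|^2\dd s\le\eta\qquad\text{for all $i<l$ and all stopping times $\tau$ with }\tau_i\le\tau\le\tau_{i+1}.
\]
\end{defn}

\begin{remark}\label{rem:slice}
If $\int_0^T|\Theta|^2\dd s$ is essentially bounded, then $\Theta$ is sliceable: stop each time the integral has grown by $\eta$. This is the class of feedback operators considered by L\"u, Wang, and Zhang~\cite{LWZ}.

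The gain is bounded whenever $D^\top\Lambda$ is. This covers $D=0$, and it covers all data that do not depend on $W$. In the latter case, averaging a control on $[t,T]$ over the Brownian path on $[0,t]$ does not increase the convex functional $J(t,x;\cdot)$. Hence the unique optimal control, and with it $P(t)$, does not depend on that path. It follows that $P$ is independent of $W$, and so $\Lambda=0$.
\end{remark}

\section{The Difference of Two Solutions}\label{sec:diff}

Throughout this section \ref{H1}--\ref{H3} hold. Set
\[
(\Delta,\Gamma,\chi)=(P-P',\Lambda-\Lambda',\zeta-\zeta'),\qquad
\Upsilon=\Rh-\Rh',\qquad M=D(\Rh')^{-1}D^\top,\qquad \Theta_1=(\Rh')^{-1}\Rh\,\Theta .
\]
By Theorem~\ref{thm:known} and Lemma~\ref{lem:basic}(i),
\begin{equation}\label{signs}
\Delta\ge0,\qquad\Delta_-+\chi\ge0,\qquad 0\le D^\top\Delta_-D\le\Upsilon .
\end{equation}

\begin{lem}\label{lem:diff}
We have $\Delta(T)=0$ and
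\begin{equation}\label{diff}
\dd\Delta=-(\Gamma M\Gamma+\Pi+\Pi_0)\dd s+\Gamma\dd W+\int_Z\chi\,N(\mathrm ds,\mathrm dz),
\end{equation}
where
\[
\Pi=\Gamma D\Theta_1+\Theta_1^\top D^\top\Gamma+\Theta^\top\Upsilon\Theta_1,\qquad
\Theta^\top\Upsilon\Theta_1\ge0,\qquad |\Pi_0|\le K'(1+|\Gamma|+|\Theta|).
\]
\end{lem}

\begin{proof}
Let $\Xi=\mathcal S(\Delta,\Gamma,\chi)$. Since $\Sh=-\Rh\Theta$, we have $\Sh'=-\Rh'\Theta-(\Xi+\Upsilon\Theta)$. Therefore
\begin{equation}\label{algebra}
(\Sh')^\top(\Rh')^{-1}\Sh'-\Sh^\top\Rh^{-1}\Sh
=\Theta^\top\Upsilon\Theta+\Theta^\top\Xi+\Xi^\top\Theta+(\Xi+\Upsilon\Theta)^\top(\Rh')^{-1}(\Xi+\Upsilon\Theta).
\end{equation}
With $D^\top\Gamma$ in place of $\Xi$, the right side equals $\Gamma M\Gamma+\Pi$. Since $\Xi-D^\top\Gamma$ is bounded, this replacement causes an error of at most $K'(1+|\Gamma|+|\Theta|)$. Now subtract the two Riccati equations, and collect in $\Pi_0$ this error, $\mathcal L(\Delta,\Gamma,\chi)$, and $\int_Z\chi\,\lambda(\mathrm dz)$. Finally, $\Theta^\top\Upsilon\Theta_1=\Theta^\top\big(\Upsilon+\Upsilon(\Rh')^{-1}\Upsilon\big)\Theta\ge0$.
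\end{proof}

The next lemma reduces uniqueness to a smallness estimate. It is the usual verification argument, in which uniform convexity takes the place of the nonnegativity used in \cite{Tang15}.

\begin{lem}\label{lem:isolation}
There is a structural $r>0$ with the following property. If $\tau\le\theta$ are stopping times, $\Delta(\theta)=0$, and $\tr\Delta\le r$ on $[\tau,\theta]$, then $\Delta=0$ on $[\tau,\theta]$.
\end{lem}

\begin{proof}
Fix $x\in\mathbb R^n$. Since $\int_0^T|\Theta'|^2\dd s<\infty$ a.s., equation \eqref{state} with $u=\Theta'X_-$ and $X(\tau)=x$ is a linear equation driven by a matrix semimartingale. It has a c\`adl\`ag solution $X'$ by \cite[Theorem~V.7]{Protter}. Put $u'=\Theta'X'_-$ and
\[
\theta_j=\theta\wedge\inf\Big\{t\ge\tau:\int_\tau^t|u'|^2\dd s\ge j\Big\}.
\]
Almost surely, $\theta_j=\theta$ for large $j$. Let $u^j$ be $u'$ up to $\theta_j$, followed by the optimal control from $(\theta_j,X'(\theta_j))$. By Theorem~\ref{thm:known}(i), \eqref{square}, and \eqref{basic},
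\[
\frac\varepsilon2\|u^j\|^2-K|x|^2\le J(\tau,x;u^j)
=\EE\langle P'(\tau)x,x\rangle+\EE\langle\Delta(\theta_j)X'(\theta_j),X'(\theta_j)\rangle
\le K'|x|^2+rK\big(|x|^2+\|u^j\|^2\big).
\]
For $r=\varepsilon/(4K)$, this bounds $\|u^j\|$ uniformly in $j$. Hence $u'$ is square-integrable on $[\tau,\theta]$. Apply \eqref{square} with this control to both solutions and subtract:
\[
0=\EE\langle\Delta(\tau)x,x\rangle+\EE\int_\tau^\theta\big|\Rh^{1/2}(u'-\Theta X'_-)\big|^2\dd s .
\]
Since $\Delta\ge0$, we get $\Delta(\tau)=0$. The same argument applies to every stopping time between $\tau$ and $\theta$.
\end{proof}

\section{Uniqueness of Strongly Regular Solutions}\label{sec:main}

\begin{thm}\label{thm:main}
Let \ref{H1}--\ref{H3} hold. Let $(P,\Lambda,\zeta)$ be the maximal strongly regular solution of \eqref{SREJ}, and let $(P',\Lambda',\zeta')$ be any strongly regular solution.
\begin{enumerate}[label=(\roman*)]
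\item There is a structural $\mu_*>0$ such that the two solutions coincide if and only if
\begin{equation}\label{cond1}
\Rh\le(1+\mu_*)\Rh' .
\end{equation}
\item Suppose that $\Theta$ is sliceable. If $n=1$, the two solutions coincide. If $n\ge2$, they coincide if and only if
\begin{equation}\label{cond2}
D^\top(P-P')D\le\mu_n\Rh',
\end{equation}
where $\mu_n$ is given by \eqref{mun}. In particular, $\Rh\le(1+\mu_n)\Rh'$ is sufficient.
\end{enumerate}
\end{thm}

\begin{remark}
Conditions \eqref{cond1} and \eqref{cond2} can be verified from an upper bound for $P$. Let $(P^0,\Lambda^0,\zeta^0)$ solve the linear equation obtained by deleting $\Sh^\top\Rh^{-1}\Sh$ from \eqref{SREJ}. Then $P^0$ represents the cost of the zero control, so $P\le P^0$ and $\Rh\le R+\mathcal R(P^0,\zeta^0)$.
\end{remark}

We prove the theorem in Section~\ref{sec:proof}, after introducing a test function and the matrix inequality that it satisfies.

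\subsection{A trace--determinant test function}

Given $a>0$, $b\ge na$, $k>0$, and $0\le\nu\le1$, define for $Y\in\mathbb S^n$ with $Y\ge0$
\[
\varphi(Y)=(1+\nu)\log(\tr Y+b)-\nu\log\det(Y+aI_n),\qquad f=e^{k\varphi}.
\]
The arithmetic--geometric mean inequality gives $\det(Y+aI_n)\le\big((\tr Y+b)/n\big)^n$. Hence
\begin{equation}\label{coercive}
\varphi(Y)-\varphi(0)\ge\big(1-(n-1)\nu\big)\log\Big(1+\frac{\tr Y}b\Big)-n\nu\log\frac b{na}.
\end{equation}
Introduce the normalized variables
\begin{equation}\label{normal}
\Sigma=\Delta_-+aI_n,\qquad w=\frac{\Sigma}{\tr\Delta_-+b},\qquad
\gamma=\Sigma^{-1/2}\Gamma\Sigma^{-1/2},\qquad H=\Sigma^{1/2}M\Sigma^{1/2}.
\end{equation}
Then $w\ge0$ and $\tr w\le1$, with $\tr w=1$ when $b=na$. Put
\begin{equation}\label{Qnu}
\begin{gathered}
p=\tr(w\gamma),\qquad \sigma_\nu=(1+\nu)p-\nu\tr\gamma,\\
\mathscr Q_\nu=\frac\nu2|\gamma|^2-\frac{1+\nu}2p^2-\tr(w\gamma H\gamma)+\nu\tr\big((I_n-w)\gamma H\gamma\big).
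\end{gathered}
\end{equation}
At the point $\Delta_-$, differentiation gives
\[
\nabla\varphi=\frac{(1+\nu)I_n}{\tr\Delta_-+b}-\nu\Sigma^{-1}=\Sigma^{-1/2}\big(w-\nu(I_n-w)\big)\Sigma^{-1/2},\qquad
\nabla^2\varphi(\Gamma,\Gamma)=\nu|\gamma|^2-(1+\nu)p^2 .
\]
Thus $\langle\nabla\varphi,\Gamma\rangle=\sigma_\nu$ and $\frac12\nabla^2\varphi(\Gamma,\Gamma)-\langle\nabla\varphi,\Gamma M\Gamma\rangle=\mathscr Q_\nu$.

The function $f$ is smooth near a compact set containing the values of $\Delta$, and $\Gamma$ is square-integrable. By \eqref{diff} and It\^o's formula, $f(\Delta(t))-\int_0^t\mathfrak a\dd s$ is therefore a martingale, where
\begin{equation}\label{drift}
\mathfrak a=kf(\Delta_-)\Big[\mathscr Q_\nu+\frac k2\sigma_\nu^2-\langle\nabla\varphi,\Pi+\Pi_0\rangle\Big]
+\int_Z\big[f(\Delta_-+\chi)-f(\Delta_-)\big]\lambda(\mathrm dz).
\end{equation}
The last integral is bounded in absolute value by a constant $K'$.

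\subsection{The matrix inequality}

\begin{lem}\label{lem:trace}
Let $n\ge2$ and $\gamma,w\in\mathbb S^n$, with $w\ge0$ and $\tr w=1$. Then, with $p=\tr(w\gamma)$,
\[
\mathscr E:=|\gamma|^2-2\tr(w\gamma^2)+p^2-\frac{(\tr\gamma-p)^2}{n-1}\ge0 .
\]
\end{lem}

\begin{proof}
Let $\gamma_1\le\dots\le\gamma_n$ be the eigenvalues of $\gamma$. From $(\gamma-\gamma_1I_n)(\gamma_nI_n-\gamma)\ge0$ we get
\[
\tr(w\gamma^2)\le(\gamma_1+\gamma_n)p-\gamma_1\gamma_n ,
\]
which is the variance bound of Bhatia and Davis~\cite{BD}. Consequently
\[
|\gamma|^2-2\tr(w\gamma^2)+p^2\ge(\gamma_1+\gamma_n-p)^2+\sum_{1<i<n}\gamma_i^2 .
\]
The right side is the sum of the squares of $n-1$ numbers that add up to $\tr\gamma-p$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{lem}\label{lem:key}
Let $n\ge2$ and $L>0$. There are $\nu\in(0,\mu_n)$, $k>0$, and $c>0$ such that the quantities \eqref{Qnu} satisfy
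\begin{equation}\label{key}
\mathscr Q_\nu+\frac k2\sigma_\nu^2\ge c|\gamma|^2
\end{equation}
for all $\gamma,w,H\in\mathbb S^n$ with
\begin{equation}\label{compact}
w\ge0,\qquad\tr w=1,\qquad0\le H\le\mu_nI_n,\qquad H\le Lw .
\end{equation}
\end{lem}

\begin{proof}
Write $\mu=\mu_n$ and $q_\nu=\mathscr Q_\nu+(1+2\mu)p\,\sigma_\nu$. Let $\mathcal K$ be the compact set of triples $(\gamma,w,H)$ satisfying \eqref{compact} and $|\gamma|=1$.

\emph{Step 1: $q_\mu\ge0$.} We have $\tr\gamma-p=(p-\sigma_\mu)/\mu$. By \eqref{mun} and the definition of $\mathscr E$,
\[
\frac\mu2|\gamma|^2=\frac\mu2\mathscr E+\mu\tr(w\gamma^2)-\frac\mu2p^2+\frac{1+2\mu}2(p-\sigma_\mu)^2 .
\]
Substitution into \eqref{Qnu} gives
\begin{equation}\label{sos}
q_\mu=\frac\mu2\mathscr E+\tr\big(w\gamma(\mu I_n-H)\gamma\big)+\mu\tr\big((I_n-w)\gamma H\gamma\big)+\frac{1+2\mu}2\sigma_\mu^2 .
\end{equation}
All four terms are nonnegative.

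\emph{Step 2: the zeros of $q_\mu$.} The expression $q_\nu$ is affine in $\nu$. More precisely, $q_\nu=q_\mu+(\mu-\nu)d$, where
\[
d=\tfrac12\big(p^2-|\gamma|^2\big)-\tr\big((I_n-w)\gamma H\gamma\big)+(1+2\mu)\,p\,(\tr\gamma-p).
\]
We claim that $d>0$ at every point of $\mathcal K$ where $q_\mu=0$. At such a point, \eqref{sos} gives
\[
\mathscr E=0,\qquad H\gamma w=\mu\gamma w,\qquad H\gamma(I_n-w)=0,\qquad\tr\gamma-p=p/\mu .
\]
It follows that $\mu\gamma w(I_n-w)=H\gamma(I_n-w)w=0$. If $I_n-w$ were invertible, then $\gamma w=0$. This would give $p=\tr\gamma=\tr(w\gamma^2)=0$, and so $\mathscr E=|\gamma|^2=1$, a contradiction.

Hence $w=ee^\top$ for a unit vector $e$. Since $H\le Lw$, the range of $H$ lies in $\mathbb Re$. Thus $\mu\gamma e=H\gamma e\in\mathbb Re$, which means $\gamma e=pe$ and $\tr(w\gamma^2)=p^2$. Now $\mathscr E=0$ reads
\[
|\gamma|^2=p^2+\frac{p^2}{(n-1)\mu^2}=p^2+\frac{1+2\mu}{\mu}\,p^2 .
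\]
Therefore $p\ne0$ and $d=(1+2\mu)p^2/(2\mu)>0$.

\emph{Step 3: conclusion.} By Steps 1 and 2, $q_\mu$ is bounded away from zero on the compact set $\mathcal K\cap\{d\le0\}$. If $\nu<\mu$ is close enough to $\mu$, then $q_\nu>0$ on that set. On $\mathcal K\cap\{d>0\}$ we have $q_\nu>0$ as well. By compactness and homogeneity, $q_\nu\ge2c|\gamma|^2$ for some $c>0$. Since $1+2\mu\le2$ and $|p|\le|\gamma|$,
\[
\mathscr Q_\nu\ge2c|\gamma|^2-2|\gamma||\sigma_\nu|\ge c|\gamma|^2-c^{-1}\sigma_\nu^2 .
\]
This is \eqref{key} with $k=2/c$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The conditions are clearly necessary. For sufficiency it is enough to prove $\Delta=0$, because the martingale integrands of a special semimartingale are unique. We begin with the sharp statement.

\begin{proof}[Proof of part (ii)]
\emph{Step 1: choice of the test function.} Take $b=na$ with $a\in(0,1]$, so that $\tr w=1$. Since $M$ and $\Delta$ are bounded, there is a constant $L$, independent of $a$, such that $\|M\|\le L$ and $H\le Lw$.

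If $n=1$, take $a=1$, $\nu=0$, and $k=2L+3$. Then $\sigma_0=p=\gamma$, and $\mathscr Q_0+\frac k2\sigma_0^2\ge\gamma^2$.

If $n\ge2$, take $\nu,k,c$ from Lemma~\ref{lem:key}. By \eqref{cond2},
\[
\|H\|=\big\|(\Rh')^{-1/2}D^\top(\Delta_-+aI_n)D(\Rh')^{-1/2}\big\|\le\mu_n+La .
\]
Thus $\bar H=\mu_n(\mu_n+La)^{-1}H$ satisfies \eqref{compact}, and $0\le H-\bar H\le LaI_n$. Since $\|w-\nu(I_n-w)\|\le1$, replacing $H$ by $\bar H$ changes $\mathscr Q_\nu$ by at most $La|\gamma|^2$. Fix $a$ with $La\le c/2$.

In both cases we have found parameters with $(n-1)\nu<1$ and
\[
\mathscr Q_\nu+\tfrac k2\sigma_\nu^2\ge c'|\gamma|^2\qquad\text{for some constant }c'>0 .
\]

\emph{Step 2: the drift.} With the parameters fixed, $|\nabla\varphi|\le K'$ and $|\Gamma|\le K'|\gamma|$. Lemma~\ref{lem:diff} gives
\[
|\Pi+\Pi_0|\le K'(1+|\Theta|)(1+|\Theta|+|\gamma|).
\]
By \eqref{drift}, Step 1, and Young's inequality, $\mathfrak a\ge-K'(1+|\Theta|^2)$.

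\emph{Step 3: backward induction.} For $\eta>0$, take stopping times $(\tau_i)$ as in Definition~\ref{def:slice}. After refining them by a deterministic grid, we may assume $\tau_{i+1}-\tau_i\le\eta$. Suppose that $\Delta(\tau_{i+1})=0$. For every stopping time $\tau$ between $\tau_i$ and $\tau_{i+1}$,
\[
f(\Delta(\tau))\le f(0)+K'\,\EE_\tau\int_\tau^{\tau_{i+1}}(1+|\Theta|^2)\dd s\le f(0)+2K'\eta .
\]
The last term of \eqref{coercive} vanishes because $b=na$. So if $\eta$ is small enough, independently of $i$, this inequality forces $\tr\Delta(\tau)\le r$. By right-continuity, $\tr\Delta\le r$ on $[\tau_i,\tau_{i+1}]$, and Lemma~\ref{lem:isolation} gives $\Delta=0$ there. Since $\Delta(T)=0$, induction yields $\Delta=0$ on $[0,T]$.
\end{proof}

\begin{proof}[Proof of part (i)]
The conditional energy of $\Theta$ need no longer be small on short intervals. We make its coefficient in \eqref{drift} small instead. Take
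\[
k=2,\qquad 0<\nu\le\frac1{4n},\qquad 0<a\le1,\qquad b=\frac{na}{\nu^2},
\]
and assume \eqref{cond1} with $\mu_*=a$. The numbers $\nu$ and $a$ will be chosen structural. In Steps 1 and 2, $K$ does not depend on them.

\emph{Step 1: the principal part.} By \eqref{cond1} and \eqref{signs},
\[
\Rh'\ge\tfrac\varepsilon2I_m,\qquad \|\Upsilon\|\le Ka,\qquad|\Theta_1|\le K|\Theta|,\qquad\|\Sigma^{1/2}D\|^2\le Ka,\qquad\|H\|\le Ka .
\]
Moreover,
\[
\frac{1+\nu}2p^2\le\frac12(\sigma_\nu+\nu\tr\gamma)^2\le\sigma_\nu^2+n\nu^2|\gamma|^2\le\sigma_\nu^2+\frac\nu4|\gamma|^2 .
\]
Dropping the last term of $\mathscr Q_\nu$, we obtain
\begin{equation}\label{principal}
\mathscr Q_\nu+\sigma_\nu^2\ge\Big(\frac\nu4-Ka\Big)|\gamma|^2\ge\frac\nu8|\gamma|^2,\qquad\text{provided that }Ka\le\frac\nu8 .
\end{equation}

\emph{Step 2: the terms containing the gain.} Since $aI_n\le\Sigma\le(\tr\Delta_-+b)I_n$, we have
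\[
\|\nabla\varphi\,\Sigma^{1/2}\|\le2b^{-1/2}+\nu a^{-1/2}\le3\nu a^{-1/2},\qquad \nabla\varphi\le\frac2bI_n .
\]
Using $\Gamma=\Sigma^{1/2}\gamma\Sigma^{1/2}$ and $\Theta^\top\Upsilon\Theta_1\ge0$, we find
\[
\langle\nabla\varphi,\Pi\rangle\le2\|\nabla\varphi\,\Sigma^{1/2}\|\,|\gamma|\,\|\Sigma^{1/2}D\|\,|\Theta_1|+\frac{Ka}b|\Theta|^2
\le K\nu|\gamma||\Theta|+K\nu^2|\Theta|^2 .
\]
Also,
\[
\langle\nabla\varphi,\Pi_0\rangle\le K'(1+|\gamma|+|\Theta|)\le\frac\nu{16}|\gamma|^2+\nu|\Theta|^2+K' .
\]
The process $f(\Delta_-)$ is bounded away from zero. Hence \eqref{drift}, \eqref{principal}, and Young's inequality give
\[
\mathfrak a\ge-\big(K_1\nu|\Theta|^2+K'\big)f(\Delta_-),
\]
where $K_1$ is structural and independent of $\nu$ and $a$.

\emph{Step 3: backward induction.} Fix $\nu$ with $K_1\nu\beta\le1/4$, where $\beta$ is from Lemma~\ref{lem:basic}(iii). For any $a$ allowed by \eqref{principal}, choose a deterministic grid $(t_i)$ of $[0,T]$ with $K'(t_{i+1}-t_i)\le1/4$. Suppose that $\Delta(t_{i+1})=0$, and let $f^*<\infty$ be the essential supremum of $\sup_{t_i\le t\le t_{i+1}}f(\Delta(t))$. For $t\in[t_i,t_{i+1}]$,
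\[
f(\Delta(t))\le f(0)+f^*\,\EE_t\int_t^{t_{i+1}}\big(K_1\nu|\Theta|^2+K'\big)\dd s\le f(0)+\tfrac12f^* .
\]
Thus $f^*\le2f(0)$. By \eqref{coercive},
\[
\tfrac34\log\Big(1+\frac{\tr\Delta}b\Big)\le\tfrac12\log2+2n\nu\log\frac1\nu\qquad\text{on }[t_i,t_{i+1}].
\]
Since $\nu$ is structural, this says $\tr\Delta\le K_2a$ with $K_2$ structural and independent of $a$. Choose $a$ so that $K_2a\le r$ and the proviso in \eqref{principal} holds. This choice does not involve $P'$; only the grid does. Lemma~\ref{lem:isolation} now gives $\Delta=0$ on $[t_i,t_{i+1}]$, and induction completes the proof.
\end{proof}

\section{Sharpness of the Threshold}\label{sec:sharp}

\begin{thm}\label{thm:sharp}
Let $n\ge2$ and $\mu>\mu_n$. There are problems of each of the following kinds that satisfy \ref{H1}--\ref{H2} and the standard condition with $G=Q=0$, so that \ref{H3} holds, $P=0$, and $\Theta=0$.
\begin{enumerate}[label=(\roman*)]
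\item All data are deterministic and constant in time, $m=n$, and \eqref{SREJ} has a continuum of strongly regular solutions with $D^\top(P-P')D\le\mu\Rh'$.
\item The state has no jumps, $m=1$, the coefficients $D$ and $R$ are random, and \eqref{SREJ} has a strongly regular solution $P'\ne P$ with $\Rh\le(1+\mu)\Rh'$.
\end{enumerate}
\end{thm}

The difference $\Delta$ will have one large eigenvalue $x$ and $n-1$ small eigenvalues $y_j$. These diffuse along a curve close to $y_j=\eta x^{1+2\mu_n}$ until $x$ reaches $0$ or $2$. From $x=2$, rotations of the eigenvectors bring $x$ back to $1$ with certainty. Each rotation lowers $\log x$ by about $\mu_n$ times the decrease of one $\log y_j$. Equation \eqref{mun} is the condition for this cycle to close.

\begin{lem}\label{lem:excursion}
Let $n\ge2$ and $\mu>\mu_n$, and let $\bar W$ be a Brownian motion on $[0,\infty)$. There are a positive definite matrix $\Delta_0$, a neighborhood $\mathcal N$ of $\Delta_0$ in $\mathbb S^n$, and a constant $K_0$ with the following property. From every initial value in $\mathcal N$, and measurably in that value, one can construct a continuous adapted process $\Delta$, predictable $\mathbb S^n$-valued processes $\Gamma,M$, and a stopping time $\varpi$ with $\EE\varpi\le K_0$, such that
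\begin{equation}\label{excursion}
\dd\Delta=-\Gamma M\Gamma\dd t+\Gamma\dd\bar W,\qquad0\le\Delta\le3I_n,\qquad0\le M\le K_0I_n,\qquad\Delta^{1/2}M\Delta^{1/2}\le\mu I_n .
\end{equation}
Moreover, $|\Gamma|\le K_0$, and $\Delta=\Gamma=0$ after $\varpi$. One may require in addition either that $M\ge K_0^{-1}I_n$ or that $\operatorname{rank}M\le1$.
\end{lem}

\begin{proof}
\emph{Step 1: parameters.} For $c>0$, let $g(x)=(x+c)^{1+2\mu_n}-c^{1+2\mu_n}$. As $c\downarrow0$,
\[
\frac{\log2}{(n-1)\log\big(g(2)/g(1)\big)}\longrightarrow\frac1{(n-1)(1+2\mu_n)}=\mu_n .
\]
Fix $c$ so that this quotient is smaller than $\mu$. For a small $\eta>0$, set
\[
y_*=\eta g(1),\q\quad y^*=\eta g(2),\qquad\Delta_0=\diag(2,y^*,\dots,y^*).
\]
Let $\mathcal N$ consist of the symmetric matrices with eigenvalues $x^0,y_2^0,\dots,y_n^0$ satisfying $|x^0-2|\le\varrho$ and $|y_j^0/y^*-1|\le\varrho$. We choose $\varrho\in(0,\frac12)$ and $\alpha_1<\mu$, independently of $\eta$, so that on $\mathcal N$
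\begin{equation}\label{alpha}
y_j^0>y_*,\qquad 0<\alpha:=\frac{\log x^0}{\sum_{j=2}^n\log(y_j^0/y_*)}\le\alpha_1 .
\end{equation}

At all times, $\Delta=\diag(x,y_2,\dots,y_n)$ and $M=\diag(m_1,\dots,m_n)$ in a moving orthonormal frame $(e_1,\dots,e_n)$. The initial frame is a Borel choice of eigenvectors. Every entry of $M$ not specified below equals $m_0$. We take $m_0=\eta$ to obtain $M\ge K_0^{-1}I_n$, and $m_0=0$ to obtain $\operatorname{rank}M\le1$. The formulas for $\Gamma$ and $M$ apply on left-open time intervals.

\emph{Step 2: rotation stages.} For $j=2,\dots,n$ in turn, proceed as follows from the current time $t_0$, writing $y=y_j$. Rotate the pair $(e_1,e_j)$ in its plane by the angle $\bar W(t)-\bar W(t_0)$, so that
\[
\dd e_1=e_j\dd\bar W-\tfrac12e_1\dd t,\qquad\dd e_j=-e_1\dd\bar W-\tfrac12e_j\dd t .
\]
Keep the other eigenvectors and eigenvalues fixed. Until $y$ reaches $y_*$, let
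\[
\dot y=-(x-y)-m_0(x-y)^2,\qquad x=x(t_0)\Big(\frac y{y(t_0)}\Big)^\alpha,\qquad
m_j=\frac{y+\alpha x\big(1+m_0(x-y)\big)}{y(x-y)} .
\]
These definitions give $\dot x=(x-y)-m_j(x-y)^2$. By It\^o's formula, $\Gamma=(x-y)(e_1e_j^\top+e_je_1^\top)$, and the drift of $\Delta$ is
\[
\big(\dot x-(x-y)\big)e_1e_1^\top+\big(\dot y+(x-y)\big)e_je_j^\top
=-(x-y)^2\big(m_je_1e_1^\top+m_0e_je_j^\top\big)=-\Gamma M\Gamma .
\]

By \eqref{alpha}, the eigenvalues after the $n-1$ stages are $(1,y_*,\dots,y_*)$. During these stages, $1\le x\le5/2$ and $y_*\le y_i\le2y^*$ for all $i$. For small $\eta$, we therefore have $\dot y\le-1/2$, so the stages have bounded duration. Moreover, $ym_j=\alpha+O(\eta)$ uniformly on $\mathcal N$, and the other eigenvalues of $\Delta^{1/2}M\Delta^{1/2}$ are $O(\eta)$. All of them are at most $\mu$ when $\eta$ is small.

\emph{Step 3: the diffusive stage.} Freeze the frame, and put $y_2=\dots=y_n=\eta g(x)$. Starting from $x=1$, let
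\[
\dd x=-m_1\dd t+\dd\bar W,\qquad m_1=\frac{g''(x)}{2g'(x)}+m_0\eta g'(x)=\frac{\mu_n}{x+c}+m_0\eta g'(x),
\]
until $x$ leaves $(0,2)$. Then $\Gamma=\diag(1,\eta g',\dots,\eta g')$, and the drift of $y_j$ is
\[
\eta\big(\tfrac12g''-m_1g'\big)=-m_0(\eta g')^2 .
\]
Hence the equation in \eqref{excursion} holds. For small $\eta$, we also have $xm_1\le\mu_n+O(\eta^2)\le\mu$ and $y_jm_0\le\mu$.

\emph{Step 4: repetition.} If $x$ exits at $0$, then $\Delta=0$. We call this time $\varpi$ and keep $\Delta=\Gamma=0$ from then on. If $x$ exits at $2$, then $\Delta$ has eigenvalues $(2,y^*,\dots,y^*)$, so it lies in $\mathcal N$, and we return to Step 2.

The processes $x$ in the successive diffusive stages are independent copies of one nondegenerate diffusion with bounded drift. Each has a finite mean exit time and exits at $0$ with the same positive probability. Thus $\EE\varpi$ is bounded uniformly on $\mathcal N$. Once $c$ and $\eta$ are fixed, $\Gamma$ is bounded, and the specified entries of $M$ are bounded and bounded away from zero. Only one entry is specified at a time. This proves the remaining assertions.
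\end{proof}

To fit the construction into a finite horizon, let $\tau$ be a stopping time. On $\{\tau<T\}$, put
\[
h(s)=\log\frac{T-\tau}{T-s},\qquad\bar W(h(s))=\int_\tau^s(T-t)^{-1/2}\dd W(t),\qquad\tau\le s<T .
\]
Given $\mathcal F_\tau$, the process $\bar W$ is a Brownian motion on $[0,\infty)$. Apply Lemma~\ref{lem:excursion} with an $\mathcal F_\tau$-measurable initial value in $\mathcal N$. The processes $\Delta(h(s))$, $(T-s)^{-1/2}\Gamma(h(s))$, and $M(h(s))$ satisfy \eqref{excursion} with $W$ in place of $\bar W$. We denote them again by $\Delta,\Gamma,M$ and call them an \emph{excursion started at $\tau$}. An excursion reaches zero strictly before $T$, almost surely, and $\EE_\tau\int_\tau^T|\Gamma|^2\dd s\le K_0^3$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) Use excursions with $M\ge K_0^{-1}I_n$. Take the system \eqref{model} with $G=0$ and $R=\varkappa\Delta_0$. Since $\|\Delta+M^{-1}\|\le3+K_0$, we can fix $\varkappa$ so large that, along every excursion,
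\[
\Delta^+:=\Delta_0-\varkappa^{-1}\big(\Delta_-+M^{-1}\big)\in\mathcal N .
\]
Start an excursion at time $0$ from an arbitrary point of $\mathcal N$. At each jump time $T_j<T$, abandon the current excursion, whether or not it has reached zero, and start a new one from $\Delta^+(T_j)$. There are finitely many jumps, and almost surely none occurs at $T$. Hence
\[
\Delta(T)=0,\qquad\EE\int_0^T|\Gamma|^2\dd s\le K_0^3(1+T).
\]
Set $P'=-\Delta$, $\Lambda'=-\Gamma$, and $\zeta'=\Delta_--\Delta^+$. Then
\[
\Rh'=\varkappa\Delta_0-\Delta_--\varkappa\Delta^+=M^{-1}\ge K_0^{-1}I_n .
\]
By \eqref{excursion}, this triple is a strongly regular solution of \eqref{modelSRE}, and
\[
D^\top(P-P')D=\Delta\le\mu M^{-1}=\mu\Rh' .
\]
Distinct initial points give distinct solutions.

(ii) Use a single excursion started at time $0$, with $\operatorname{rank}M\le1$. Write $M=DD^\top$, where $D$ is a bounded predictable column vector. Let $R=1+D^\top\Delta D$, and let all remaining data vanish. For $(P',\Lambda',\zeta')=(-\Delta,-\Gamma,0)$, we have $\Rh'=1$ and $\Sh'=-D^\top\Gamma$. So \eqref{SREJ} is exactly the equation in \eqref{excursion}. Finally, $P'(0)\ne0$ and
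\[
\Rh=R=1+\|\Delta^{1/2}M\Delta^{1/2}\|\le1+\mu .\qedhere
\]
\end{proof}

\begin{coro}
Let $n\ge2$ and $\kappa\in(0,1]$. The following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item For every problem with state dimension $n$ that satisfies \ref{H1}--\ref{H3} and has a sliceable gain, $P$ is the only strongly regular solution with $\Rh'\ge\kappa\Rh$.
\item $\kappa\ge\kappa_n:=(1+\mu_n)^{-1}$.
\end{enumerate}
In particular, $\kappa_2=2/3$, $\kappa_3=3-\sqrt5$, and $n(1-\kappa_n)\to1$ as $n\to\infty$.
\end{coro}

\begin{proof}
Apply Theorem~\ref{thm:main}(ii) if $\kappa\ge\kappa_n$. Otherwise apply Theorem~\ref{thm:sharp}(ii) with $\mu=\kappa^{-1}-1$.
\end{proof}

\begin{remark}\label{rem:SXY}
The additional solutions in Theorem~\ref{thm:sharp} are nonpositive, so there is no conflict with the uniqueness of nonnegative solutions in \cite{Tang03,Tang15,ZDM}. Theorem~6.3 in the arXiv version of \cite{SXY} asserts, for Brownian noise, uniqueness among all bounded solutions with a uniformly positive effective weight. Theorem~\ref{thm:sharp}(ii) shows that this assertion needs a further restriction, such as admissibility of the gain or \eqref{cond1}. The example does not affect the existence statement or the feedback representation in that paper.
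\end{remark}

\section{Conclusion}\label{sec:concl}

For bounded data, one Brownian motion, and jumps of finite activity, uniform convexity does not make the strongly regular solution of the SRE-J unique. It does force every other solution to lose a definite fraction of the effective control weight, in some direction and on a set of positive measure. When the optimal gain is sliceable, there is no other solution for $n=1$, and for $n\ge2$ the best fraction is $1-\kappa_n$.

Two questions remain. For gains that are not sliceable, we have not determined the optimal dependence of $\mu_*$ on the convexity constant. We also give no description of the full solution set of a problem for which uniqueness fails.

\subsection*{Statement on AI use}
This paper, including its proofs, was written by an AI system.

\end{document}
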